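\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pmin}{P_{\min}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Power--Delay Law for Mutual Information Accumulation with Independent Packets and Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the least mean packet delay of a queue that is served with rateless codes at an average power within $\eps$ of the minimum needed for stability. Packets are independent and may be interleaved. The packet length, the fading seen by one packet and the feedback are arbitrary, subject to a moment condition on the decoding time and a curvature condition on the energy--time function. We show that the optimal delay is given by a problem involving a single packet, namely an optimal stopping problem that measures how well the source can recognize packets that are far from decoding. The bound is attained by an online algorithm built from nested frames, and the converse covers all causal policies. Under quadratic curvature, the optimal order lies between $\log(1/\eps)$ and the classical $\eps^{-1/2}$, and both ends occur. For fixed-length packets under slow fading of diversity order $m$, it is $\eps^{-(m-2)/(2m-2)}$ if $m>2$, $\log^2(1/\eps)$ if $m=2$, and $\log(1/\eps)$ if $1<m<2$, even when the only feedback is an acknowledgement.
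\end{abstract}

\section{Introduction}
Consider a source that holds a queue of packets and sends them over a fading channel with a rateless code. On each slot it picks a packet and a power. The packet leaves when its receiver has collected enough mutual information. Wei and Neely \cite{WN} study this system with an endless supply of packets and with channel state feedback after each slot, and they minimize the mean \emph{transmission} time under an average power constraint. When packets arrive at random, the reciprocal of their optimum is the largest arrival rate that the power budget can support. Near that rate, almost all of the delay is waiting time, which their formulation does not count.

Our goal is to find the least mean delay $D^*(\eps)$, waiting included, when the budget exceeds the minimum for stability by $\eps$. We also drop the requirement of channel state feedback, since a main attraction of rateless codes is that they need only an acknowledgement. There are two difficulties. (i) The power given to a packet affects both its remaining time and what the source learns about that time. Each packet is thus a bandit superprocess, for which index rules are not optimal in general \cite{Whittle}. (ii) An idle slot must be made up by faster and costlier transmissions, so the queue must be short and yet almost never empty.

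Prior work on power and delay centers on the square-root law of Berry and Gallager \cite{BG}: with a known channel and a strictly convex power function, the mean backlog in bits is $\Omega(\eps^{-1/2})$. Work in \cite{Neely07} extends this bound to several users and attains it within a logarithmic factor. Work in \cite{QV} obtains the exact order $\eps^{-1/2}$ for an exponential server with controlled arrivals. In these models the order of service within a queue does not affect its mean backlog. For incremental redundancy, \cite{CT} and \cite{TP} study throughput and decoding time without a queue. A separate literature studies the order of service at a fixed speed. Works \cite{LWZ,Puha,BBP} show that the heavy traffic behavior of shortest remaining processing time (SRPT) scheduling is governed by the tail of the job size. With partial size information the Gittins policy is optimal \cite{GGW}, and \cite{SGH} expresses the number of jobs as an integral of relevant workloads. We use that idea in Lemma \ref{lem:stop}. For known job sizes and variable speed, \cite{AWT} gives a $2$-competitive algorithm for delay plus energy, but a factor on the total energy does not resolve an excess of $\eps$. We know of no earlier result that gives the optimal delay under joint scheduling and power control with general feedback.

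The contributions are as follows. They assume independent packets, a moment condition (Assumption \ref{as:mom}) and a curvature condition of some order $p\geq1$ (Assumption \ref{as:curv}). First, Theorem \ref{thm:main} shows that
\[
D^*(\eps)\asymp\inf_{\sigma}\ \sum_{i\geq0}\frac{S(2^i)}{G_\sigma(2^i)+\eps^{1/p}}.
\]
Here $\sigma$ ranges over nearly efficient power rules for one packet, $xS(x)$ is a truncated second moment of the decoding time, and $G_\sigma$ is the value of a stopping problem. Second, we give an algorithm that attains this order while fixing the power rule of each packet on arrival. Third, we evaluate the formula for slow and fast fading. For $p=2$ the delay can be far below $\eps^{-1/2}$, even when all packets have the same length. This does not contradict \cite{BG}: the system still holds much unfinished work, but it holds that work in a few packets. Finally, we verify the curvature condition with $p=2$, on a set of arrival rates of positive measure, for Shannon's formula with Rayleigh and Nakagami fading.

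\section{Problem Formulation}
Time is slotted, $t\in\{0,1,\ldots\}$, and the system starts empty. A packet arrives at the end of slot $t$ if $A_t=1$, where the $A_t$ are i.i.d. Bernoulli with mean $\lambda\in(0,1)$. Put $\theta\triangleq1/\lambda$. On each slot the source either idles at zero power or transmits one waiting packet at a power in a set $\mathcal P$. This set has a smallest element $\Pmin>0$ and a largest element $\Pmax$. Unlike \cite{WN}, we let the source interrupt a packet and resume it later. The receiver keeps what it has accumulated.

The packet of slot $t$ carries a hidden variable $\omega_t$. These variables are i.i.d. and independent of the arrivals. The variable $\omega$ specifies a length $L>0$ and the gains $\alpha_1,\alpha_2,\ldots$ met by the successive transmissions of the packet. \emph{Their joint law is arbitrary.} If these transmissions use powers $P_1,P_2,\ldots$, the packet consumes
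\[
T=\min\Big\{j:\sum_{l=1}^{j}K(\alpha_l,P_l)\geq L\Big\}\ \text{ slots and }\ U=\sum_{l=1}^{T}P_l\ \text{ units of energy},
\]
where $K(\alpha,P)\geq0$ is nondecreasing in $P$. On arrival, the source observes some function of $\omega$. After the $j$-th transmission, it learns whether the packet is decoded and observes some function of $(\omega,P_1,\ldots,P_j)$. \emph{These measurable functions are arbitrary}, and may be constant. The channel and feedback of \cite{WN} are the case in which the gains are i.i.d., $L$ is seen on arrival, and each gain is seen after its use.

A \emph{policy} is any causal, possibly randomized, decision rule. Let $P(t)$ be the power on slot $t$, and let $N(t)$ be the number of packets present at its start. Define
\[
\bar P=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E P(t),\qquad
\bar N=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E N(t).
\]
In accordance with Little's law, the mean delay is $\bar N/\lambda$.

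A \emph{plan} $\sigma$ is a rule for a single packet. It chooses each power from the observations of that packet and a random seed independent of $\omega$. Let $\G_j$ be the $\sigma$-field generated by the seed and the observations through the $j$-th transmission. Let $T^-$ and $T^+$ be the decoding times under the constant powers $\Pmax$ and $\Pmin$. Then $1\leq T^-\leq T\leq T^+$ under every plan. For $x>0$ define
\[
S(x)=\E\big[T^-\min\{T^-/x,1\}\big],
\]
and define $S^+(x)$ in the same way from $T^+$.

\begin{assumption}\label{as:mom}
There are $\eta\in(0,1]$ and $\kappa\geq1$ such that $\E[(T^+)^{1+\eta}]<\infty$ and $S^+(x)\leq\kappa S(x)$ for all $x>0$.
\end{assumption}

This holds whenever $T^+$ has finite variance. Section \ref{sec:ex} gives examples with infinite variance.

Let $\En(z)$ be the infimum of $\E U$ over plans with $\E T=z$. This function is convex, because plans can be mixed.

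\begin{assumption}\label{as:curv}
There are $\nu>0$, $p\geq1$ and $c_1,c_2,u_0>0$ such that $\psi(u)\triangleq\En(\theta+u)-\En(\theta)+\nu u$ satisfies
\[
c_1|u|^p\leq\psi(u)\leq c_2|u|^p\qquad\text{for }|u|\leq u_0.
\]
\end{assumption}

The constant $\nu$ is the price of a slot in units of energy. The main case is $p=2$, the counterpart of strict convexity in \cite{BG}. A corner in the decreasing part of $\En$ gives $p=1$. The assumption excludes points near which $\En$ is affine, such as the non-corner points of a model with finitely many lengths, gains and powers. We make no claim about those points.

Put $\beta_0=\lambda\En(\theta)$. The analysis below shows that $\beta_0$ is the infimum of $\bar P$ over policies with $\bar N<\infty$. Our problem is to determine, as $\eps\downarrow0$,
\begin{equation}\label{eq:problem}
D^*(\eps)\triangleq\inf\{\bar N/\lambda:\ \bar P\leq\beta_0+\eps\}.
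\end{equation}
Throughout, $\eps$ is sufficiently small and $\delta\triangleq\eps^{1/p}$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the model, but not on $\eps$, the plan or the policy. We write $f\asymp g$ if $cg\leq f\leq Cg$.

Let $\mu=\En(\theta)+\nu\theta$, so that $\lambda\mu=\beta_0+\nu$. The \emph{excess cost} of a plan is
\[
\rho(\sigma)\triangleq\E[U+\nu T]-\mu\ \geq\ \psi(\E T-\theta)\ \geq\ 0.
\]
Its infimum over plans is $0$. By convexity, $\psi(u)\geq c_1\delta^{p-1}|u|$ for $|u|\geq\delta$. Hence every plan satisfies
\begin{equation}\label{eq:mean}
|\E T-\theta|\leq\delta+\frac{\rho(\sigma)}{c_1\delta^{p-1}}.
\end{equation}

For a plan $\sigma$ and $x>0$, define
\begin{equation}\label{eq:G}
G_\sigma(x)=\sup_{\zeta}\ \E\big[T-\zeta-x\mathbf 1\{\zeta<T\}\big],
\end{equation}
where $\zeta$ ranges over $(\G_j)$-stopping times with $0\leq\zeta\leq T$. This is the expected work that the source can set aside, net of a charge $x$ for each packet set aside. Finally, let
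\begin{equation}\label{eq:Phi}
\Phi_\sigma(\delta)=\sum_{i\geq0}\frac{S(2^i)}{G_\sigma(2^i)+\delta},\qquad
\Phi^*(\eps)=\inf_{\sigma:\,\rho(\sigma)\leq\eps}\Phi_\sigma(\eps^{1/p}).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $S(x)$ is continuous and nonincreasing, and $xS(x)$ is nondecreasing. For $x\geq1$ we have $1/x\leq S(x)\leq\min\{\theta,Cx^{-\eta}\}$.
\item[(b)] Every plan has $G_\sigma\leq\kappa S$ and $c\log(1/\delta)\leq\Phi_\sigma(\delta)\leq C/\delta$.
\item[(c)] Let $a\in(0,1]$. A plan that follows $\sigma$ with probability $a$ has stopping value at least $aG_\sigma$. Moreover, $\Phi^*(\eps)\leq\Phi^*(a\eps)\leq(2/a)\Phi^*(\eps)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $T^-\geq1$, $\E T^-\leq\theta$ and $\min\{z,1\}\leq z^\eta$.

For (b), note that $G_\sigma(x)\leq\E(T^+-x)^+\leq S^+(x)$. If $2^i\leq1/\delta$, then $\delta\leq S(2^i)$, so the $i$-th term of $\Phi_\sigma$ is at least $1/(\kappa+1)$. The upper bound holds because $\sum_iS(2^i)<\infty$.

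For (c), take $\zeta=T$ whenever the seed does not select $\sigma$. If $\rho(\sigma)\leq\eps$, follow $\sigma$ with probability $a/2$, and otherwise follow a plan of excess cost at most $a\eps/2$. The mixture has excess cost at most $a\eps$. Since $a^{1/p}\geq a$, each denominator in \eqref{eq:Phi} shrinks by a factor of at most $2/a$. Monotonicity of $\Phi^*$ is clear.
\end{IEEEproof}

\section{An Online Algorithm}
Fix a plan $\sigma$ with $\rho(\sigma)\leq\eps$. In this section, we turn it into a policy for the queue. The policy uses the law of $\omega$.

\subsection{Stopping rules for one packet}
The next lemma collects the properties of problem \eqref{eq:G} that we need. The time $\zeta_i$ is the first time at which the packet is decoded or its Gittins index is at most $2^{-i}$. Part (c) is a dyadic form of the identity in \cite{SGH}. The proof is in Appendix \ref{app:stop}.

\begin{lemma}\label{lem:stop}
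For any plan, with stopping value $G$, there are stopping times $0=\zeta_0\leq\zeta_1\leq\cdots\leq T$ such that $H_i\triangleq\E[T-\zeta_i]$ and $q_i\triangleq\Pr(\zeta_i<T)$ satisfy:
\begin{enumerate}
\item[(a)] $G(2^i)\leq H_i\leq2G(2^{i-1})$ and $q_i\leq2^{-i}H_i$;
\item[(b)] $\E\zeta_i^2\leq4\kappa\,2^iS(2^i)$;
\item[(c)] $\sum_{i\geq0}2^{-i}\,\E(\zeta_i-\xi)^+\leq2\Pr(\xi<T)$ for every stopping time $\xi\leq T$.
\end{enumerate}
\end{lemma}

\subsection{Plans and cutoffs}
The algorithm has levels $k=0,\ldots,r$. Let $u_1\in(0,1)$ be a small constant, and let $r$ be the largest integer with $2^r\delta\leq u_1$. Put
\[
\delta_k=2^{r-k}\delta,\qquad g_k=\lambda2^{-p}\delta_k.
\]
Level $k$ uses a plan $\sigma_k$ with
\[
\E T=\theta+\delta_k\mathbf 1\{k<r\}-g_k/\lambda.
\]
To construct it, follow $\sigma$ with probability $1/2$, and otherwise follow a second plan whose mean makes this equation true. By \eqref{eq:mean}, that mean is within $C\delta_k$ of $\theta$, and we choose $u_1$ so that $Cu_1\leq u_0$. Take the second plan to have energy within $\delta_k^p$ of the infimum. Assumption \ref{as:curv} and Lemma \ref{lem:basic}(c) give
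\begin{equation}\label{eq:sigmak}
\rho(\sigma_k)\leq C\delta_k^p,\qquad G_{\sigma_k}\geq G_\sigma/2.
\end{equation}
When we discuss level $k$, the symbols $\zeta_i,H_i,q_i$ refer to $\sigma_k$.

Each level also has a stopping time $\xi$, called its \emph{cutoff}. At level $r$, let $\xi=T$. At level $k<r$, let $i_k$ be the least $i$ with $H_i\leq\delta_k$. It exists and is positive, because $H_i\to0$ and $H_0\geq1$. Let $\xi$ equal $\zeta_{i_k-1}$ or $\zeta_{i_k}$ according to an independent coin, biased so that $\E[T-\xi]=\delta_k$. Lemma \ref{lem:stop} and \eqref{eq:sigmak} give, for $k<r$,
\begin{equation}\label{eq:cut}
\Pr(\xi<T)\leq2^{1-i_k}\delta_k,\qquad
\E\xi^2\leq C2^{i_k}S(2^{i_k}),\qquad
G_\sigma(2^{i_k})\leq2\delta_k.
\end{equation}
At every level, $\lambda\E\xi=1-g_k$.

\subsection{Proposed algorithm}
Time is divided into frames, each of which has a level. A packet that arrives at the end of any slot of a level-$k$ frame receives the plan $\sigma_k$ and the cutoff of level $k$. It keeps that plan until it is decoded. It is \emph{active} until it has been transmitted $\xi$ times. If it is still undecoded at that point, it is \emph{parked}. The \emph{stage} of an active packet that has been transmitted $j$ times is the least $i$ with $\zeta_i>j$. The source can compute all of this from its observations.

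The source repeatedly runs the following procedure with $k=0$.
\begin{enumerate}
\item \emph{Opening slot.} If $k=0$, idle for one slot. If $k\geq1$, transmit for one slot the packet on whose behalf the procedure was called.
\item \emph{Clearing.} While there are active packets, transmit the oldest one among those of lowest stage.
\item \emph{Recursion.} Take the packets parked during steps 1 and 2 in reverse order of arrival. For each one, call the procedure at level $k+1$ on its behalf, again and again, until that packet is decoded.
\end{enumerate}
Steps 1 and 2 form one level-$k$ frame. No packet is parked at level $r$, so the recursion has depth at most $r$. One complete run at level $0$ is called a \emph{cycle}. A cycle starts and ends with an empty system, and it contains exactly one idle slot.

The parked packets fill the slots that would otherwise be idle. Low levels park work quickly, but they use costly plans. The analysis shows that they are visited rarely enough for this cost to be harmless.

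\section{Performance Analysis}
We first bound the power and the delay of the algorithm. We then show that no policy does better by more than a constant factor.

We use two standard facts. Let $X_1,X_2,\ldots$ be i.i.d. nonnegative integers with mean $1-a<1$.
\begin{itemize}
\item[(F1)] A walk with steps $X_t-1$, started at an integer $w\geq0$, reaches $0$ after a mean time of $w/a$. This is Wald's identity.
\item[(F2)] If $W_1=0$ and $W_{t+1}=(W_t+X_t-1)^+$, then $\E W_t\leq\E X_1^2/(2a)$ for all $t$ \cite{Kingman}.
\end{itemize}
Under the algorithm, the variables $T,U,\xi,\zeta_i$ of a packet are determined by its level, its hidden variable and its own coins. We may therefore treat them as drawn on arrival. Given its level, each frame is independent of all earlier frames, and the cycles are i.i.d.

\subsection{Average power of the algorithm}
\begin{lemma}\label{lem:power}
The algorithm has $\bar P\leq\beta_0+C\eps$.
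\end{lemma}
\begin{IEEEproof}
The length $B$ of a level-$k$ frame is the time for a walk with steps $A_t\xi_t-1$ to go from $1$ to $0$. By (F1), $\E B=1/g_k$.

Let $\tau_k$ be the expected number of slots per cycle in level-$k$ frames, and let $\tau=\sum_k\tau_k$. For $k<r$, Wald's identity shows that these slots generate $\tau_k\lambda\delta_k$ slots of parked work on average. Each slot of this work opens one frame of level $k+1$. Thus
\[
\tau_{k+1}=\tau_k\lambda\delta_k/g_{k+1}=2^{p+1}\tau_k.
\]
It follows that $\tau<\infty$, that $\tau_k/\tau\leq2^{-(p+1)(r-k)}$, and that $1/\tau\leq2^{-pr}\leq C\eps$.

The sum of $U+\nu T$ over the packets of a cycle equals the energy of the cycle plus $\nu$ times the number of its busy slots. Taking expectations and using the renewal reward theorem gives
\[
\bar P\tau+\nu(\tau-1)=\sum_k\lambda\tau_k\big(\mu+\rho(\sigma_k)\big).
\]
Since $\lambda\mu=\beta_0+\nu$, \eqref{eq:sigmak} yields
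\[
\bar P-\beta_0\leq\frac{\nu}{\tau}+C\sum_k2^{-(p+1)(r-k)}2^{p(r-k)}\delta^p\leq C\eps.
\]
\end{IEEEproof}

\subsection{Average delay of the algorithm}
\begin{lemma}\label{lem:delay}
The algorithm has $\bar N\leq C\Phi_\sigma(\delta)$.
\end{lemma}
\begin{IEEEproof}
Write $d_i=G_\sigma(2^i)+\delta$. Place the level-$k$ frames end to end. The active packets then form a queue with i.i.d. input, whose idle slots are the opening slots. Call it queue $k$.

\emph{Active packets.} Let $a_i=1-\lambda\E\min\{\xi,\zeta_i\}$, which is nonincreasing in $i$. By Lemma \ref{lem:stop}(a) and \eqref{eq:sigmak},
\begin{equation}\label{eq:slack}
a_i\geq g_k+\lambda(H_i-\delta_k)^+\geq\lambda2^{-p}\max\{H_i,\delta_k\}\geq c\,d_i.
\end{equation}
Tag an arrival to queue $k$. Let $W_i$ be the number of transmissions in stages at most $i$ that are still owed to earlier packets. This work has priority over all other work. So (F2) and Lemma \ref{lem:stop}(b) give $\E W_i\leq C2^iS(2^i)/a_i$. The $W_i$ are independent of the tagged packet.

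Let $I\geq1$ be the least $i$ for which the tagged packet has $\zeta_i=T$. It is finite almost surely, since $q_i\to0$. While this packet is active, each slot serves the packet itself, an earlier packet of stage at most $I$, or a later packet of stage at most $I-1$. By (F1), its mean active time is at most
\[
\E\Big[\frac{W_I+T}{a_{I-1}}\Big]\leq\sum_{i\geq1}\frac{q_{i-1}\E W_i+\E[\zeta_i;I=i]}{a_{i-1}}.
\]
By Lemma \ref{lem:stop}(a) and \eqref{eq:slack}, $q_{i-1}/a_{i-1}\leq C2^{-i}$. Also $H_{i-1}\leq2\kappa S(2^{i-2})\leq8\kappa S(2^i)$, so the Cauchy--Schwarz inequality gives
\[
\E[\zeta_i;I=i]\leq(q_{i-1}\E\zeta_i^2)^{1/2}\leq CS(2^i).
\]
The mean active time is therefore at most $C\sum_iS(2^i)/a_i\leq C\Phi_\sigma(\delta)$. By Little's law, the same bound holds for the average number of packets in queue $k$. In the real system, active packets always belong to the current frame. Their average number is thus a convex combination of these averages, with weights $\tau_k/\tau$.

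\emph{Parked packets.} Fix $k<r$ and call a packet \emph{marked} if $\xi<T$. In a level-$k$ frame, let $Q_t$ count the marked arrivals of the first $t-1$ slots. Put
\[
\Gamma_k=\E\Big[\sum_{t=1}^{B}Q_t\Big]\Big/\E B.
\]
This is the average number of marked packets of the current frame in queue $k$. By (F1), if an arrival finds total active work $W$, its frame lasts a further $(W+\xi)/g_k$ slots on average. With $q=\Pr(\xi<T)$, Little's law, (F2) and \eqref{eq:cut} give
\begin{equation}\label{eq:Gamma}
\Gamma_k\leq\frac{q\,\E\xi^2}{2g_k^2}+\frac{(q\,\E\xi^2)^{1/2}}{g_k}
\leq1+\frac{q\,\E\xi^2}{g_k^2}\leq1+C\frac{S(2^{i_k})}{\delta_k}.
\end{equation}

In step 3, the arrival of slot $t$ causes $O_t=A_t(T_t-\xi_t)$ calls at level $k+1$. Because of the reverse order, at most $Q_t+1$ packets of this frame are present during those calls. The variable $O_t$ is independent of $(Q_t,\mathbf 1\{B\geq t\})$, and so
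\[
\E\sum_{t=1}^BO_t(Q_t+1)=(\Gamma_k+1)\,\E\sum_{t=1}^BO_t.
\]
The durations of the calls are i.i.d. and independent of the frame. Hence the packets parked at level $k$ number at most $\Gamma_k$ on average during level-$k$ frames, and at most $\Gamma_k+1$ on average during frames of higher levels. None is present during frames of lower levels. They contribute at most $\Gamma_k+1$ to $\bar N$.

By \eqref{eq:cut}, $d_{i_k}\leq3\delta_k$. The $\delta_k$ form a geometric sequence, so
\[
\sum_{k<r}\frac{S(2^{i_k})}{\delta_k}\leq\sum_iS(2^i)\sum_{k:\,\delta_k\geq d_i/3}\frac1{\delta_k}\leq6\Phi_\sigma(\delta).
\]
Finally, $r\leq\log_2(1/\delta)\leq C\Phi_\sigma(\delta)$ by Lemma \ref{lem:basic}(b). Summing \eqref{eq:Gamma} over $k$ completes the proof.
\end{IEEEproof}

\subsection{The plan induced by an arbitrary policy}\label{sec:induced}
Now fix any policy with $\bar N<\infty$ and $\bar P\leq\beta_0+\eps$. It may change the powers of a packet in response to everything else in the system. We extract a single plan from it.

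Choose a large horizon $n$. Admit only the arrivals of slots $t<n$. Run the policy on slots $t<n$, and then finish the remaining packets in order of arrival at power $\Pmax$. The final phase has expected length $o(n)$. Indeed, $N$ falls by at most one per slot and $N(n)\leq n$, so $N(n)^2/2\leq\sum_{t\leq2n}N(t)$ under the original policy. Thus $\E N(n)=O(\sqrt n)$. For every $x$, the expected length of the final phase is at most $x\E N(n)+n\E[T^+;T^+>x]$, which proves the claim.

For $t<n$, let $\R_t$ consist of the random seed of the policy and all $(A_v,\omega_v)$ with $v\neq t$. Given $\R_t$ and the observations of packet $t$, one can simulate the whole system with $A_t=1$. So, \emph{for each value of $\R_t$, the policy acts on packet $t$ as a plan.} Let $T_t,U_t$ be the resulting time and energy. They are functions of $(\R_t,\omega_t)$ and are independent of $A_t$.

Let $\sigma$ be the plan whose seed is a uniform index $t<n$ together with $\R_t$. Counting energy and busy slots gives
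\[
n\lambda\big(\mu+\rho(\sigma)\big)=\E\sum_{t<n}A_t(U_t+\nu T_t)\leq n(\bar P+\nu)+o(n).
\]
Hence $0\leq\lambda\rho(\sigma)\leq\bar P-\beta_0+o(1)$. In particular, $\bar P\geq\beta_0$. Let $u_t=\E[T_t\mid\R_t]-\theta$, and apply \eqref{eq:mean} for each value of the seed. For all large $n$, we obtain
\begin{equation}\label{eq:induced}
\rho(\sigma)\leq\frac{2\eps}{\lambda},\qquad\frac1n\sum_{t<n}\E|u_t|\leq C\delta.
\end{equation}

\subsection{Key inequality}
The times $T_t$ can depend on one another, and even on future arrivals. The next lemma shows that a policy still cannot smooth the incoming work unless it moves the conditional means $u_t$. The proof uses the leave-one-out device of Stein's method \cite{Stein}.

\begin{lemma}\label{lem:key}
Let $y\geq1$ and $w=\lfloor y/(\lambda S(y))\rfloor$, so that $w\geq1$. For every set $J$ of $w$ slots in $\{0,\ldots,n-1\}$,
\[
\E\Big(\sum_{t\in J}A_tT_t-w\Big)^+\geq\frac{\lambda(1-\lambda)}{16}\,wS(y)-2\sum_{t\in J}\E|u_t|.
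\]
\end{lemma}
\begin{IEEEproof}
Let $V_t=A_t\min\{T_t^-,y\}$ and $V=\sum_{t\in J}V_t$. The $V_t$ are i.i.d. and do not depend on the policy. Let $\varphi(z)$ be $1/2+z/(6y)$ clipped to $[0,1]$, and set
\[
\Psi=\varphi(V-\E V),\qquad\Psi_t=\varphi(V-V_t-\E V).
\]
Since $0\leq\Psi\leq1$, the left side of the lemma is at least $\sum_{t\in J}\E[(A_tT_t-1)\Psi]$. We bound each term.

The variable $\Psi_t$ is a function of $\R_t$, and $\E[A_tT_t\mid\R_t]=1+\lambda u_t$. Thus
\begin{equation}\label{eq:loo1}
\E[(A_tT_t-1)\Psi_t]\geq-\E|u_t|.
\end{equation}

If $A_t=0$, then $\Psi=\Psi_t$. Therefore
\[
(A_tT_t-1)(\Psi-\Psi_t)=A_t(T_t-1)(\Psi-\Psi_t)\geq0.
\]
The event $F_t=\{|V-V_t-\E V|\leq2y\}$ is determined by $\R_t$, and on it $\Psi-\Psi_t=V_t/(6y)$. We have
\[
\E(V-V_t-\E V)^2\leq w\E V_t^2\leq w\lambda yS(y)\leq y^2,
\]
so $\Pr(F_t)\geq3/4$.

Let $b_t=\E[(T_t-1)\min\{T_t^-,y\}\mid\R_t]$. Clearly $b_t\geq\theta-1+u_t$. Since $T_t-1\geq T_t^-/2$ whenever $T_t^-\geq2$, we also have $b_t\geq(yS(y)-1)/2$. Together these give
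\[
yS(y)\leq2b_t+\frac{b_t+|u_t|}{\theta-1},\qquad\text{and hence}\qquad b_t\geq\frac{1-\lambda}{2}\,yS(y)-|u_t|.
\]
It follows that
\begin{equation}\label{eq:loo2}
\E[(A_tT_t-1)(\Psi-\Psi_t)]\geq\frac{\lambda\,\E[b_t;F_t]}{6y}\geq\frac{\lambda(1-\lambda)}{16}S(y)-\E|u_t|.
\end{equation}
Add \eqref{eq:loo1} and \eqref{eq:loo2}, and sum over $t\in J$.
\end{IEEEproof}

\subsection{Optimal delay}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:mom} and \ref{as:curv}, there are constants $c,C,\eps_0>0$ such that
\[
c\,\Phi^*(\eps)\leq D^*(\eps)\leq C\,\Phi^*(\eps)\qquad\text{for all }0<\eps\leq\eps_0.
\]
In particular, $c\log(1/\eps)\leq D^*(\eps)\leq C\eps^{-1/p}$.
\end{theorem}
\begin{IEEEproof}
Lemmas \ref{lem:power} and \ref{lem:delay} give $D^*(C\eps)\leq C\Phi^*(\eps)$. With Lemma \ref{lem:basic}(c), this proves the upper bound.

For the lower bound, take a policy, a large $n$ and the plan $\sigma$ of Section \ref{sec:induced}. By \eqref{eq:induced} and Lemma \ref{lem:basic}(c),
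\[
\Phi_\sigma(\delta)\geq\Phi^*(2\eps/\lambda)\geq(\lambda/4)\Phi^*(\eps).
\]
So it suffices to prove $\bar N\geq c\Phi_\sigma(\delta)$. Write $d_i=G_\sigma(2^i)+\delta$.

\emph{Step 1: from work to packets.} Apply Lemma \ref{lem:stop} to $\sigma$, and write $\zeta_{t,i}$ for $\zeta_i$ when the seed is $(t,\R_t)$. For $t<v\leq n$, let $j_t(v)$ be the number of transmissions of packet $t$ before slot $v$, computed with $A_t=1$. Define
\[
Y_i(v)=\sum_{t<v}A_t\big(\zeta_{t,i}-j_t(v)\big)^+.
\]
Fix $v$. Let $\xi=j_t(v)$ if the index $t$ in the seed is less than $v$, and let $\xi=T$ otherwise. This is a stopping time, because the seed and the observations through transmission $j$ determine the slot of transmission $j+1$. Moreover, $\E Y_i(v)=n\lambda\E(\zeta_i-\xi)^+$ and $\E N(v)=n\lambda\Pr(\xi<T)$. Put $\bar Y_i=\frac1n\sum_{v\leq n}\E Y_i(v)$. For large $n$, Lemma \ref{lem:stop}(c) gives
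\begin{equation}\label{eq:count}
\sum_i2^{-i}\bar Y_i\leq\frac2n\sum_{v\leq n}\E N(v)\leq4\bar N.
\end{equation}

\emph{Step 2: a lower bound on the work.} Let $y\geq1$ satisfy $S(y)\geq\delta$, and let $w$ be as in Lemma \ref{lem:key}. These values of $w$ are bounded in terms of $\delta$, so we may assume $n\geq2w$ for all of them. For $w\leq v\leq n$, let $J=\{v-w,\ldots,v-1\}$. The packets of $J$ receive at most $w$ transmissions before slot $v$. Hence
\[
Y_{i+1}(v)\geq\Big(\sum_{t\in J}A_tT_t-w\Big)^+-\sum_{t\in J}A_t(T_t-\zeta_{t,i+1}).
\]
There are at least $n/2$ such windows, and each slot lies in at most $w$ of them. Use Lemma \ref{lem:key}, \eqref{eq:induced} and $H_{i+1}\leq2G_\sigma(2^i)$ to get
\[
\bar Y_{i+1}\geq w\Big(\frac{\lambda(1-\lambda)}{32}S(y)-Cd_i\Big).
\]
Also $w\geq y/(2\lambda S(y))$. So there is a constant $C_0\geq1$ such that $S(y)\geq C_0d_i$ implies $\bar Y_{i+1}\geq cy$. Let $y_i$ be the largest $y\geq1$ with $S(y)\geq C_0d_i$, and let $y_i=0$ if there is none. By \eqref{eq:count},
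\begin{equation}\label{eq:yi}
\sum_i2^{-i}y_i\leq C\bar N.
\end{equation}

\emph{Step 3: the terms of $\Phi_\sigma$.} Suppose $S(2^i)\geq C_0d_i$. Then $y=2^iS(2^i)/(C_0d_i)$ is at least $2^i$. Since $xS(x)$ is nondecreasing, $S(y)\geq C_0d_i$. Hence $S(2^i)/d_i\leq C_02^{-i}y_i$.

Every other term of $\Phi_\sigma(\delta)$ is at most $\min\{C_0,C2^{-i\eta}/\delta\}$. These bounds sum to at most $C\log(1/\delta)$. Thus
\begin{equation}\label{eq:almost}
\Phi_\sigma(\delta)\leq C\bar N+C\log(1/\delta).
\end{equation}

\emph{Step 4: absorbing the logarithm.} Let $M=\lfloor\log_2(1/\delta)\rfloor$ and $C_1=C_0(\kappa+1)$. By Lemma \ref{lem:basic}, $C_0d_i\leq C_1S(2^i)$ for $i\leq M$. Fix an integer $b\geq(2/\eta)\log_2C_1$, and put
\[
\ell_i=\log_2\frac{S(2^{i-b})}{S(2^i)}\in[0,b],\qquad b\leq i\leq M.
\]
The sum of the $\ell_i$ telescopes, and $S(x)\leq Cx^{-\eta}$. So $\sum_i\ell_i\geq b\eta M-C$. The indices with $\ell_i<\log_2C_1$ contribute at most $b\eta M/2$ to this sum. Therefore at least $\eta M/2-C$ indices have $\ell_i\geq\log_2C_1$.

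For each such index, $S(2^{i-b})\geq C_0d_i$, and so $2^{-i}y_i\geq2^{-b}$. By \eqref{eq:yi}, $\bar N\geq c\log(1/\delta)$ for small $\eps$. Together with \eqref{eq:almost}, this proves the lower bound. The last claim of the theorem follows from Lemma \ref{lem:basic}(b).
\end{IEEEproof}

\subsection{Slow and fast fading}\label{sec:ex}
In the following cases the order of $\Phi_\sigma$ is the same for all plans, so the law is explicit. Recall that $\delta=\sqrt\eps$ when $p=2$.

\begin{corollary}\label{cor:tail}
Suppose $\Pr(T^->x)\asymp\Pr(T^+>x)\asymp x^{-m}$ for $x\geq1$, where $m>1$. Then Assumption \ref{as:mom} holds. For any feedback under which Assumption \ref{as:curv} holds,
\[
D^*(\eps)\asymp
\begin{cases}
\delta^{-(m-2)/(m-1)},&m>2,\\
\log^2(1/\delta),&m=2,\\
\log(1/\delta),&1<m<2.
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
For $x\geq1$, integration of the tails shows that both $S(x)$ and $S^+(x)$ have order $1/x$, $(1+\log x)/x$ and $x^{1-m}$ in the three cases. This gives Assumption \ref{as:mom}.

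Every plan has $G_\sigma(x)\leq\E(T^+-x)^+\leq Cx^{1-m}$. Stopping at $\min\{T,j\}$ shows that
\[
G_\sigma(x)\geq j\Pr(T^->2j)-x\Pr(T^+>j)\geq(cj-Cx)j^{-m}.
\]
Take $j=\lceil C'x\rceil$ with $C'$ large. Then $G_\sigma(x)\asymp x^{1-m}$, uniformly in $\sigma$. Substitute in \eqref{eq:Phi} and split the sum at $2^i=\delta^{-1/(m-1)}$.
\end{IEEEproof}

As functions of $\delta$, these are the orders found in \cite{LWZ} for SRPT with known job sizes at load $1-\delta$.

Corollary \ref{cor:tail} covers \emph{slow fading}. Let $L$ be constant and $K(\alpha,P)=\ln(1+\alpha P)$. Let each packet see a single gain $\alpha$ on all its transmissions, as in a downlink whose packets go to different, slowly moving receivers. Suppose the diversity order is $m>1$, meaning that $\Pr(\alpha<z)\asymp z^m$ as $z\downarrow0$. At constant power $P$, the decoding time is $\lceil L/\ln(1+\alpha P)\rceil$, whose tail has order $x^{-m}$. For $p=2$, the optimal delay is therefore of order $\log^2(1/\eps)$ with two diversity branches, $\eps^{-1/4}$ with three, and $\eps^{-1/3}$ with four.

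By \emph{fast fading} we mean the following model, which includes the channel of \cite{WN}. The gains are i.i.d. and independent of $L$, with $\E K(\alpha,\Pmin)>0$ and $\E K(\alpha,\Pmax)<\infty$. The lengths satisfy $L\geq1$ and $\E L^{1+\eta}<\infty$ for some $\eta\in(0,1]$. Apart from acknowledgements, the feedback is a function of the gains and powers already used.

\begin{corollary}\label{cor:fast}
Under fast fading, Assumption \ref{as:mom} holds. Suppose Assumption \ref{as:curv} also holds.
\begin{enumerate}
\item[(a)] If the observation on arrival is $L$, then
\[
D^*(\eps)\asymp\sum_{i\geq0}\frac{\E[L\min\{2^{-i}L,1\}]}{\E(L-2^i)^++\delta}.
\]
This has order $1/\delta$ for bounded $L$, and it is $o(1/\delta)$ for every unbounded $L$. For geometric $L$ it has order $1/(\delta\log(1/\delta))$.
\item[(b)] If $L$ is geometric and nothing is observed on arrival, then $D^*(\eps)\asymp1/\delta$.
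\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Each transmission delivers a fixed positive amount of information with a fixed positive probability. Comparison with a negative binomial variable shows that the time to deliver $z$ units has second moment at most $C\max\{z,1\}^2$. By Wald's identity, its mean is at least $cz$.

The function $z\min\{z,x\}$ is at most $z^2$ and at most $xz$. It is also within a factor $2$ of the convex function that equals $z^2$ for $z\leq x$ and $2xz-x^2$ for $z>x$. Conditioning on $L$ and using Jensen's inequality gives
\[
S(x)\asymp S^+(x)\asymp\E[L\min\{L/x,1\}].
\]
The second moment bound also gives $\E(T^+)^{1+\eta}<\infty$.

In case (a), the conditional mean of the remaining time never exceeds $CL$, and on arrival it is at least $cL$. Hence
\[
\E(cL-x)^+\leq G_\sigma(x)\leq\E(CL-x)^+.
\]
Take $c$ and $C$ to be powers of two and shift the index in \eqref{eq:Phi}. By Lemma \ref{lem:basic}(a), this proves the formula. By dominated convergence, $\delta$ times the sum tends to the sum of the numerators over those $i$ with $\E(L-2^i)^+=0$. This limit is positive exactly when $L$ is bounded. For geometric $L$, the numerator has order $2^{-i}$ and $\E(L-x)^+$ decays exponentially. The sum is then dominated by the terms with $2^i\asymp\log(1/\delta)$.

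In case (b), the memoryless property bounds the conditional mean of the remaining time by a constant. So $G_\sigma(x)=0$ for $x\geq C$, and $\Phi_\sigma(\delta)\asymp1/\delta$.
\end{IEEEproof}

Case (b) models a receiver whose side information is unknown to the source. The two geometric cases show that the order of the delay depends on what the source observes, and not only on the tail of the decoding time.

Finally, Assumption \ref{as:curv} holds with $p=2$ in standard fading models. For a slot price $s$, let $\mu(s)=\inf_\sigma\E[U+sT]$. The proof of the following result is in Appendix \ref{app:curv}.

\begin{proposition}\label{prop:curv}
Let $K(\alpha,P)=\ln(1+\alpha P)$ and $\mathcal P=[\Pmin,\Pmax]$. Consider either of the following models, with the stated interval $\mathcal I$ of prices.
\begin{enumerate}
\item[(a)] Fading is fast, with unit-mean exponential gains. The source observes $L$ and all past gains. Also $\Pr(L>\ln(1+\Pmin))>0$, $\Pmax\geq e\Pmin$ and $\mathcal I=((e-1)\Pmin,\infty)$.
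\item[(b)] Fading is slow, with constant $L$ and a gamma distributed gain of shape $m>1$ (Nakagami-$m$). The only feedback is the acknowledgement. The interval $\mathcal I\subset(0,\infty)$ is compact and has positive length. Given $\mathcal I$, $\Pmin$ is small enough and $\Pmax$ is large enough.
\end{enumerate}
Then, for almost every $\nu\in\mathcal I$, Assumption \ref{as:curv} holds with $p=2$ at the arrival rate $\lambda=1/\mu'(\nu)$. These rates form a set of positive measure.
\end{proposition}

\appendices
\section{Proof of Lemma \ref{lem:stop}}\label{app:stop}
Let $\zeta_i$ be the first $j$ such that either $j=T$, or $j<T$ and
\begin{equation}\label{eq:stoprule}
\operatorname*{ess\,inf}_{j\leq\zeta\leq T}\ \E\big[\zeta-j-2^i\mathbf 1\{\zeta=T\}\,\big|\,\G_j\big]\geq0.
\end{equation}
This is the first time at which the reward $-j-2^i\mathbf 1\{j<T\}$ equals its Snell envelope. The rewards are dominated by an integrable variable, and $\zeta_i\leq T<\infty$. Under these conditions that first time is optimal \cite[Ch.~4]{CRS}. So $\zeta_i$ attains \eqref{eq:G} for $x=2^i$.

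Condition \eqref{eq:stoprule} always holds for $i=0$, and it becomes stronger as $i$ grows. Thus $0=\zeta_0\leq\zeta_1\leq\cdots$. For any stopping time $\xi\leq T$, comparing $\zeta_i$ with $\min\{\zeta_i,\xi\}$ gives
\begin{equation}\label{eq:opt}
\E(\zeta_i-\xi)^+\leq2^i\Pr(\xi<\zeta_i=T).
\end{equation}

\emph{Proof of (a).} We have $0\leq G(2^i)=H_i-2^iq_i$. Hence $G(2^{i-1})\geq H_i-2^{i-1}q_i\geq H_i/2$.

\emph{Proof of (b).} Write $x=2^i$ and $Z=(\zeta_i-x)^+$. Apply \eqref{eq:opt} with $\xi=\min\{j,T\}$ to get
\[
\E Z^2\leq2\sum_{j\geq x}\E(\zeta_i-j)^+\leq2x\sum_{j\geq x}\Pr(\zeta_i>j)=2x\E Z.
\]
Since $\zeta_i^2=\min\{\zeta_i,x\}^2+2xZ+Z^2$, it follows that
\[
\E\zeta_i^2\leq\E\big[\min\{T,x\}^2+4x(T-x)^+\big]\leq4\E[T\min\{T,x\}]\leq4\kappa xS(x).
\]

\emph{Proof of (c).} Let $\xi_l=\max\{\xi,\zeta_{l-1}\}$. Then $(\zeta_i-\xi)^+=\sum_{l=1}^i(\zeta_l-\xi_l)^+$. By \eqref{eq:opt},
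\[
\sum_i2^{-i}\E(\zeta_i-\xi)^+=2\sum_{l\geq1}2^{-l}\E(\zeta_l-\xi_l)^+\leq2\sum_{l\geq1}\Pr(\xi_l<\zeta_l=T).
\]
The events in the last sum are disjoint and are contained in $\{\xi<T\}$.

\section{Proof of Proposition \ref{prop:curv}}\label{app:curv}
It suffices to show that, for every $\nu\in\mathcal I$,
\begin{equation}\label{eq:second}
\liminf_{\gamma\downarrow0}\ \gamma^{-2}\big[2\mu(\nu)-\mu(\nu+\gamma)-\mu(\nu-\gamma)\big]>0.
\end{equation}
Indeed, $\mu(s)=\inf_z[\En(z)+sz]$ is finite and concave on the real line. So it is twice differentiable at almost every $\nu$, and there
\[
\mu(\nu+\gamma)=\mu(\nu)+\theta\gamma-b\gamma^2/2+o(\gamma^2),\qquad\theta=\mu'(\nu).
\]
By \eqref{eq:second}, $b>0$. Hence $\mu$ has slopes on both sides of $\theta$, so $\theta$ is interior to the domain $[\E T^-,\E T^+]$ of $\En$. In particular, $\theta>1$. Convex duality then gives
\[
\psi(u)=\sup_\gamma\big[\mu(\nu+\gamma)-\mu(\nu)-(\theta+u)\gamma\big]=\frac{u^2}{2b}+o(u^2).
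\]
The monotone function $\mu'$ has a nonzero derivative on this set of prices, so it maps the set onto one of positive measure.

\emph{Model (a).} The information delivered at power $P$ has density $f_P(y)=P^{-1}e^y\exp(-(e^y-1)/P)$ for $y>0$. Let $v_s(x)$ be the least mean cost $U+sT$ of delivering $x$ units. As in the dynamic program of \cite{WN} (see \cite{BS} for continuous states), Bellman's equation is
\[
v_s(x)=\min_{P\in\mathcal P}J_s(x,P),\qquad J_s(x,P)=P+s+\int_0^xv_s(x-y)f_P(y)\,dy.
\]
Let $\Delta_\gamma=2v_\nu-v_{\nu+\gamma}-v_{\nu-\gamma}$. It is nonnegative, because $v_s$ is concave in $s$. Using the minimizer for price $\nu$ at all three prices gives
\[
\Delta_\gamma(L)\geq\int_0^L\Delta_\gamma(x)\min_Pf_P(L-x)\,dx.
\]
Also $\mu(s)=\E v_s(L)$. By Fatou's lemma, \eqref{eq:second} follows if $\liminf\gamma^{-2}\Delta_\gamma(x)>0$ on some interval of values $x<\ln(1+\Pmin)$.

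For such $x$, let $z=(e^x-1)/\Pmin\in(0,1)$, and let $a=1+\nu/\Pmin>e$. The derivative $\partial_Pf_P(y)=f_P(y)(e^y-1-P)/P^2$ is negative on $[0,x]\times\mathcal P$. Its integral over $[0,x]$ is $-z\Pmin P^{-2}e^{-z\Pmin/P}$. On $(0,x]$ we have $\Pmin+\nu\leq v_\nu\leq(\Pmin+\nu)e^z$, where the upper bound comes from always using $\Pmin$. Hence
\[
\partial_PJ_\nu(x,\Pmin)\leq1-aze^{-z},\qquad\partial_PJ_\nu(x,\Pmax)\geq1-aze^{z-2}.
\]
Since $a>e$, the equation $aze^{-z}=1$ has a root in $(0,1)$. For $z$ slightly above this root, the first bound is negative and the second is positive. So there is an interval of $x$ on which every minimizer $P$ is interior.

For such $x$, use power $P+h$ at price $\nu+\gamma$ and power $P-h$ at price $\nu-\gamma$, with $h>0$ small. On $(0,x)$ we have
\begin{align*}
v_{\nu+\gamma}+v_{\nu-\gamma}&\leq2v_\nu,& f_{P+h}+f_{P-h}&\leq2f_P+Ch^2,\\
v_{\nu+\gamma}-v_{\nu-\gamma}&\geq2\gamma,& f_{P+h}-f_{P-h}&\leq-ch,
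\end{align*}
with constants that may depend on $x$. These give $\Delta_\gamma(x)\geq c\gamma h-Ch^2$. Taking $h$ to be a small multiple of $\gamma$ proves \eqref{eq:second}.

\emph{Model (b).} A plan is a mixture of fixed sequences $(P_1,P_2,\ldots)$. Let $F$ be the distribution function of $\alpha$. Let $a_j$ solve $\sum_{l\leq j}\ln(1+a_jP_l)=L$, and put $F(a_0)=1$. Then
\begin{equation}\label{eq:series}
\E T=\sum_{j\geq0}F(a_j),\qquad\E[U+\nu T]=\sum_{j\geq0}(P_{j+1}+\nu)F(a_j).
\end{equation}
We have $a_j\leq C/j$ and $F(a_j)\leq Cj^{-m}$, uniformly over sequences. So the cost is continuous on the compact space $\mathcal P^{\mathbb N}$, and an optimal sequence exists.

Let $\mu_1$ be the cost of the constant power $1$ at price $\max\mathcal I$. Let $\bar\alpha$ be the median gain, and put $j_0=L/(\bar\alpha\Pmin)$. We require
\[
\Pmin<1,\qquad\Pmax>2\mu_1,\qquad j_0\min\mathcal I>2\mu_1.
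\]
The optimal cost is at most $\mu_1$. If $j<j_0$ and the first $j$ powers equal $\Pmin$, then $F(a_j)\geq1/2$. If this were so for all $j<j_0$, the cost would be at least $\nu j_0/2>\mu_1$. So an optimal sequence has a first index $l<j_0$ with $P_l>\Pmin$. Since $F(a_{l-1})\geq1/2$, we get $P_l\leq2\mu_1<\Pmax$. Thus $P_l$ is interior.

Replace $P_l$ by $P_l+h$. At the solution, the left side of the equation for $a_j$ has derivative in $[Le^{-L},L]$ with respect to $\ln a_j$. Its other first and second derivatives in $(\ln a_j,h)$ are bounded uniformly in $j$. So $\ln a_j$ has uniformly bounded first and second derivatives in $h$, and the first is negative for $j\geq l$. The first two derivatives of $F(a_j)$ with respect to $\ln a_j$ are $O(j^{-m})$.

Both series in \eqref{eq:series} are therefore twice continuously differentiable in $h$. At $h=0$, the first has a negative derivative, and the second has derivative zero by optimality. Use the perturbation $h$ at price $\nu+\gamma$ and $-h$ at price $\nu-\gamma$. This gives
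\[
2\mu(\nu)-\mu(\nu+\gamma)-\mu(\nu-\gamma)\geq c\gamma h-Ch^2,
\]
and \eqref{eq:second} follows as before.

\end{document}
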